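\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsthm,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\dist[1]{\langle#1\rangle}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\bR{\mathbb{R}}
\newcommand\bQ{\mathbb{Q}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\ini{\mathrm{in}_\omega}

\title{Conversion Forests and Entropy-Preserving Random Number Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A {\em converter\/} turns independent rolls of one known loaded die
into independent rolls of another, exactly. It is {\em complete\/} if its rate
equals the ratio of the two entropies. We determine all pairs of finite dice
that have a complete finite-state converter. Writing the probabilities as
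monomials in multiplicatively independent numbers attaches a hypersurface to
each die, and such a converter exists if and only if the two hypersurfaces
coincide. It can then be built from a forest with uniquely labeled leaves. If
the automaton may borrow other dice and return them at the same rate, the
condition is that the hypersurfaces be tangent at their common base point, and
binarization trees suffice. For a source with algebraic probabilities, we also
find the supremum of the rates of all finite-state converters. It depends on
the Galois conjugates of the dice and can be an arbitrarily small fraction of
the entropy bound.
\end{abstract}

\section{Introduction}
A {\em converter\/} reads independent rolls of a loaded die
$\bp=\dist{p_0,\dots,p_{m-1}}$ and writes independent rolls of a die
$\bq=\dist{q_0,\dots,q_{k-1}}$. Its {\em rate}, the long-run number of outputs
per input, is at most $H(\bp)/H(\bq)$. Von Neumann's rule~\cite{vN} is a
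converter with three states whose target is the fair coin, and it stays well
below this bound. With unlimited memory, the bound can be reached for every
pair of dice~\cite{HH}. Finite automata are known to approach it when the
target is uniform~\cite{Elias,Peres}, and when the source is uniform and the
target rational~\cite{KY,KS}. A discrete distribution generating tree
(DDG-tree) for the fair coin attains it exactly when the target is
dyadic~\cite{KY}. Abrahams~\cite{Abrahams} studied such trees for coins whose
probabilities are powers of one number.

Pae~\cite{Pae}, extending a scheme of Zhou and Bruck~\cite{ZB}, showed that
every binary tree with uniquely labeled leaves cuts a die into coins with no
loss of entropy. He also observed that such a {\em binarization tree}, run from
the root like a DDG-tree, assembles the die again. Thus some finite devices
lose nothing at all, and two questions arise. Which conversions can a finite
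automaton perform without loss? When some loss is unavoidable, can it be made
small? In this paper we answer the first question for all dice, and the second
for all sources with algebraic probabilities.

Consider the following converter from a coin $\dist{p_0,p_1}$. It keeps one
toss in memory and appends new tosses until it has one of these words:
\begin{equation}\label{eq:example}
\begin{tabular}{c|c|c}
\hline
word & output & toss kept in memory\\
\hline
100, 010, 001 & 1, 2, 3, respectively & 0\\
011, 101, 110 & 1, 2, 3, respectively & 1\\
$000x$ & 0 & $x$\\
$111x$ & 4 & $x$\\
\hline
\end{tabular}
\end{equation}
The output is a roll of $\bq=\dist{p_0^3,\,p_0p_1,\,p_0p_1,\,p_0p_1,\,p_1^3}$.
The toss kept is independent of the output and again has distribution
$\dist{p_0,p_1}$. The two together determine the word, so no entropy is lost.
The table describes two trees, one for each content of the memory, and every
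pair (output, next tree) labels exactly one leaf. We call such an object a
{\em conversion forest}. A single tree does not suffice in general, since only
two words have one 0 and one 1. The forest exists because $1-z_0-z_1$ divides
$1-z_0^3-3z_0z_1-z_1^3$.

The general case has the same explanation. Write the probabilities of both dice
as monomials in multiplicatively independent numbers
$\tau=(\tau_1,\dots,\tau_d)$; for rational dice, primes will do. Replace $\tau$
by variables. The equations $\sum p_i=1$ and $\sum q_j=1$ then define two
hypersurfaces through $\tau$ in the positive orthant. We prove the following.
\begin{itemize}
\item A finite automaton converts $\bp$ to $\bq$ at the rate $H(\bp)/H(\bq)$ if
and only if the hypersurfaces {\em coincide}. A conversion forest then exists
in each direction. Otherwise no converter, whatever its memory, has bounded
worst-case loss (Theorem~\ref{thm:main}).
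\item Suppose the automaton may borrow finitely many other dice, provided that
it returns independent rolls of them at the same rates. Then it can attain the
bound if and only if the hypersurfaces are {\em tangent\/} at $\tau$, and it
needs only binarization trees to do so (Theorem~\ref{thm:borrow}).
\item If $\bp$ is algebraic and some finite-state converter to $\bq$ exists,
then the supremum of the rates is the least of $H(\bp)/H(\bq)$ and finitely
many ratios of relative entropies, one for each other Galois conjugate of $\bp$
that is a die (Theorem~\ref{thm:rate}).
\end{itemize}
The last result shows that finite automata cannot always approach the entropy
bound. Tosses of a coin of bias $\frac12+\frac{\sqrt2}4$ can be made from a
coin of bias $\frac12+\frac{\sqrt2}{100}$ at a cost of about $0.6$ tosses each,
with unlimited memory. Finite automata can perform this conversion too, but
every one of them spends more than 778 tosses per output.

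The main tool for the construction is a positivity lemma, which rests on a
theorem of Handelman~\cite{Handelman}. The idea of reading a code from an
identity between polynomials with nonnegative coefficients comes from symbolic
dynamics~\cite{PT}. Section~\ref{sec:remarks} discusses these connections.

\section{Converters and Conversion Forests}
\subsection{Converters}
Every die has finitely many faces, at least two, each with positive
probability. Let $A$ and $B$ be the sets of faces of $\bp$ and $\bq$. For
$x=x_1\dots x_n\in A^*$, put $p(x)=p_{x_1}\cdots p_{x_n}$, and define $q(y)$
for $y\in B^*$ likewise.

\begin{definition}
A {\em converter\/} from $\bp$ to $\bq$ is a finite family of maps
$\Psi_r\colon A^*\to B^*$ that preserve the prefix order, together with
probabilities $c_r>0$, having the following property. If $r$ is drawn with
probability $c_r$, and $X_1,X_2,\dots$ are independent rolls of $\bp$,
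independent of $r$, then $\Psi_r(X_1\dots X_n)$ grows almost surely to an
infinite sequence of independent rolls of $\bq$. The converter is
{\em finite-state\/} if the family has one member $\Psi$, computed by a
deterministic finite automaton that at each step reads one symbol and writes a
possibly empty string.
\end{definition}

If $r$ is drawn and the input begins with $x$, then the output begins with
$\Psi_r(x)$. Therefore
\begin{equation}\label{eq:basic}
c_r\,p(x)\le q(\Psi_r(x)).
\end{equation}
We say that a converter has {\em bounded loss\/} if
$q(\Psi_r(x))\le C\,p(x)$ for a constant $C$ and all $r$ and $x$.

The state of a finite-state converter is a Markov chain, which eventually
enters a closed irreducible class $\mathcal C$. Then
$|\Psi(X_1\dots X_n)|/n$ tends almost surely to a constant
$\rho_{\mathcal C}>0$. The {\em rate\/} is the expectation of this limit. The
law of large numbers, applied to the input and to the output, gives
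\begin{equation}\label{eq:loss}
\frac1n\log\frac{q(\Psi(X_1\dots X_n))}{p(X_1\dots X_n)}
\to H(\bp)-\rho_{\mathcal C}H(\bq),
\end{equation}
and this is nonnegative by \eqref{eq:basic}. Adapting the term
of~\cite{Pae}, call the converter {\em complete\/} if its rate is
$H(\bp)/H(\bq)$. Equivalently, the limit \eqref{eq:loss} is almost surely zero.

\begin{lemma}\label{lemma:cycle}
Consider a random walk on a finite directed multigraph whose edges have
positive probabilities and positive real labels. Suppose that the product
$\Lambda_n$ of the first $n$ labels is always at least 1, and that
$\frac1n\log\Lambda_n\to0$ almost surely. Then, within each reachable closed
irreducible class, the product of the labels along a path depends only on its
endpoints.
\end{lemma}
\begin{proof}
No cycle of the class has product less than 1, since repeating it would make
$\Lambda_n<1$. The stationary edge frequencies form a circulation that is
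positive on every edge of the class. By the ergodic theorem, the logarithms of
the labels have mean zero under it. Subtracting a small multiple of any given
cycle leaves a nonnegative circulation, which is a nonnegative combination of
cycles. So the given cycle has product 1. Finally, two paths with the same
endpoints can be closed by the same return path.
\end{proof}

A {\em sampler\/} is a finite automaton that reads rolls of $\bp$ and halts
almost surely with one of finitely many results. Its {\em cost}, the expected
number of rolls read, is finite. The next facts are standard;
see~\cite{KY,MP}.

\begin{lemma}\label{lemma:sampler}
(a) A rational distribution has a sampler whose cost is bounded in terms of
$\bp$ and the number of outcomes. (b) A distribution proportional to the values
at $\bp$ of nonzero polynomials with nonnegative rational coefficients has a
sampler.
\end{lemma}
\begin{proof}
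Von Neumann's rule supplies fair bits. Comparing them with the eventually
periodic binary expansion of a rational number gives a coin of that bias, using
two bits on average. This proves (a). For (b), clear denominators and list the
monomials of all the polynomials with multiplicity. Choose one uniformly, and
test whether the next rolls spell a fixed word with that monomial as its
probability. If they do, return the index of its polynomial. Otherwise start
again.
\end{proof}

\subsection{Conversion Forests}
By a {\em tree\/} over $A$ we mean a finite rooted tree in which every internal
node has one child for each face in $A$. A single leaf is allowed. Nodes are
identified with strings, and $\sum p(u)=1$ over the leaves $u$.

\begin{definition}
A {\em conversion forest\/} from $\bp$ to $\bq$ is a finite set $R$ of trees
over $A$, with probabilities $c_r>0$ for $r\in R$, whose leaves are labeled so
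that each pair $(j,r')\in B\times R$ occurs exactly once. If the leaf $u$ of
the tree $r$ has the label $(j,r')$, we require
\begin{equation}\label{eq:forest}
c_r\,p(u)=q_j\,c_{r'}.
\end{equation}
\end{definition}

The forest is run in {\em rounds}. In each round, follow the input from the
root of the current tree to a leaf. If its label is $(j,r')$, write $j$ and
move to the tree $r'$. The next lemma plays the part of the structure lemma
of~\cite{Pae}.

\begin{lemma}\label{lemma:structure}
Let $n$ rounds start at $r$, read $x$, write $y$, and end at $r'$. The map
$(r,x)\mapsto(y,r')$ is a bijection onto $B^n\times R$, and
$c_r\,p(x)=q(y)\,c_{r'}$.
\end{lemma}
\begin{proof}
The label $(y_n,r')$ occurs exactly once, so it determines the tree and the
leaf of the last round. Induction on $n$ and \eqref{eq:forest} give both
claims.
\end{proof}

The numbers $p_i$ and $q_j$ generate a finitely generated torsion-free
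multiplicative group. Hence there are multiplicatively independent positive
reals $\tau=(\tau_1,\dots,\tau_d)$ and vectors $a_i,b_j\in\bZ^d$ with
$p_i=\tau^{a_i}$ and $q_j=\tau^{b_j}$, in multi-index notation. Fix any such
$\tau$, and define the Laurent polynomials
\[
P(z)=\sum_{i\in A}z^{a_i},\qquad Q(z)=\sum_{j\in B}z^{b_j}.
\]
The {\em surface\/} of $\bp$ is $S(\bp)=\{z\in\bR_{>0}^d\mid P(z)=1\}$, and
$S(\bq)$ is defined from $Q$. Both contain $\tau$.

Write $z\tau^t=(z_1\tau_1^t,\dots,z_d\tau_d^t)$. For $z\in\bR_{>0}^d$, the
function
\begin{equation}\label{eq:flow}
t\mapsto P(z\tau^t)=\sum_i z^{a_i}p_i^t
\end{equation}
has negative derivative and decreases from $\infty$ to $0$. So each curve
$t\mapsto z\tau^t$ crosses $S(\bp)$ exactly once, transversally. Thus $S(\bp)$
is a smooth hypersurface, a point when $d=1$. It is connected, being a
continuous image of the orthant.

\begin{theorem}\label{thm:main}
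For any two dice $\bp$ and $\bq$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a complete finite-state converter from $\bp$ to $\bq$.
\item[(ii)] There is a converter from $\bp$ to $\bq$ with bounded loss.
\item[(iii)] $S(\bp)=S(\bq)$.
\item[(iv)] $1-P$ and $1-Q$ have a common factor in
$\bZ[z_1^{\pm1},\dots,z_d^{\pm1}]$ that vanishes at $\tau$.
\item[(v)] There is a conversion forest from $\bp$ to $\bq$.
\end{enumerate}
In particular, (i) holds if and only if it holds with $\bp$ and $\bq$
exchanged.
\end{theorem}

The proof uses two lemmas, which are proved in Sections~\ref{sec:surface}
and~\ref{sec:positivity}.

\begin{lemma}[Surface Lemma]\label{lemma:surface}
If (i) or (ii) holds and $z\in\bR_{>0}^d$, then $P(z)<1$ if and only if
$Q(z)<1$.
\end{lemma}

\begin{lemma}[Positivity Lemma]\label{lemma:positivity}
If (iv) holds, there are nonzero Laurent polynomials $f$ and $g$ with
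nonnegative integer coefficients such that
\begin{equation}\label{eq:identity}
g+Pf=f+Qg.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lemma:surface} and \eqref{eq:flow}, each of (i) and (ii) implies
(iii).

(iii)$\Rightarrow$(iv). Let $h$ be the greatest common divisor, so that
$1-P=hF$ and $1-Q=hG$ with $F$ and $G$ coprime. If $h(\tau)\ne0$, then $F$ and
$G$ both vanish on a $(d-1)$-dimensional piece of the common surface. This is
impossible: the common zeros of coprime polynomials have dimension at most
$d-2$, and there are none if $d=1$.

(iv)$\Rightarrow$(v). Take $f$ and $g$ from Lemma~\ref{lemma:positivity}. Let
$I$ and $R$ index the monomials of $f$ and $g$, respectively, with
multiplicity. Give each index $s$ the weight $w(s)$ obtained by evaluating its
monomial at $\tau$. Give $(s,i)\in I\times A$ the weight $w(s)p_i$, and give
$(j,r)\in B\times R$ the weight $q_jw(r)$. By \eqref{eq:identity}, there is a
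weight-preserving bijection
\[
\Theta\colon R\sqcup(I\times A)\to I\sqcup(B\times R).
\]
Grow a tree for each $r\in R$ as follows. Label the root with $\Theta(r)$. A
node with a label $s\in I$ is internal, and its child $i$ gets the label
$\Theta(s,i)$. A node with a label in $B\times R$ is a leaf.

The label of the node $u$ of the tree $r$ has weight $w(r)p(u)$. There are
finitely many weights, so the trees are finite. No label occurs twice, because
repeated use of $\Theta^{-1}$ recovers $u$ and $r$ from the label. The leaves
have total weight $\sum_rw(r)$, which is also the total weight of $B\times R$.
So every label in $B\times R$ occurs. With $c_r=w(r)/g(\tau)$, this is a
conversion forest.

(v)$\Rightarrow$(ii). Draw the first tree according to $c$ and run the forest.
Only boundedly many consecutive rounds read nothing, since each such round
strictly increases $c_r$. By Lemma~\ref{lemma:structure}, the first $n$ outputs
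equal $y$ with probability $\sum_{r'}q(y)c_{r'}=q(y)$. If the input $x$ leads
from the root of $r$ to the internal node $u$ of $r'$, then
\[
\frac{q(\Psi_r(x))}{p(x)}=\frac{c_r}{c_{r'}\,p(u)},
\]
which is bounded.

(v)$\Rightarrow$(i). It remains to draw the first tree with a sampler. The
successive trees form a Markov chain on $R$, whose transition probabilities are
sums of monomials in $\bp$. Let $R'$ be a closed irreducible class. The leaves
of its trees have distinct labels in $B\times R'$, and comparing total weights
shows that all these labels occur. So we may replace $R$ by $R'$ and normalize
$c$.

By \eqref{eq:forest}, $c$ is the stationary distribution of this irreducible
chain. By the Markov chain tree theorem, $c_r$ is proportional to the sum, over
the spanning trees directed toward $r$, of the products of their transition
probabilities. Lemma~\ref{lemma:sampler}(b) therefore gives a sampler for $c$.
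Run it once, and then run the forest. This is a finite-state converter for
which the limit \eqref{eq:loss} is zero.
\end{proof}

\subsection{Borrowed Dice}
A {\em binarization tree\/} for a die $\pi$ is a binary tree whose leaves are
the faces of $\pi$~\cite{Pae}. An internal node $v$ has a weight $w_v$, the
probability of the leaves below it, and a coin $\pi_v$, the conditional
distribution of its two branches. Run {\em forward}, the tree reads a roll of
$\pi$ and writes the tosses on the path from the root to that leaf. Run
{\em backward}, it reads tosses from the root down and writes the leaf reached.
In both cases the node $v$ is used with probability $w_v$.

These operations involve several streams, so we enlarge the model. A
{\em converter with borrowed dice\/} $\pi^1,\dots,\pi^M$ is a deterministic
finite automaton with input tapes and output tapes numbered $0,\dots,M$. At
each step it reads one symbol from a tape determined by its state, and writes a
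possibly empty string on each output tape. The input tapes hold independent
i.i.d.\ sequences of $\bp,\pi^1,\dots,\pi^M$. The output tapes must receive
infinite independent i.i.d.\ sequences of $\bq,\pi^1,\dots,\pi^M$. The
converter is {\em complete\/} if the following hold almost surely:
\begin{itemize}
\item input tape 0 is read at a positive rate, and output tape 0 is written at
$H(\bp)/H(\bq)$ times that rate;
\item for each borrowed die, the numbers of rolls read and written in $n$ steps
differ by $o(n)$.
\end{itemize}

\begin{theorem}\label{thm:borrow}
There is a complete converter from $\bp$ to $\bq$ with some finite set of
borrowed dice if and only if $S(\bp)$ and $S(\bq)$ are tangent at $\tau$, that
is, the vectors $\sum_ip_ia_i$ and $\sum_jq_jb_j$ are proportional. In that
case there is one that only copies symbols and runs binarization trees forward
and backward.
\end{theorem}

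Call $\ell\colon\bR_{>0}\to\bR$ a {\em logarithm\/} if
$\ell(st)=\ell(s)+\ell(t)$; continuity is not required. Put
$H_\ell(\bp)=-\sum_ip_i\ell(p_i)$. We use a theorem of Jessen, Karpf and
Thorup~\cite{JKT,Jessen}: if $F\colon\bR_{>0}^2\to\bR$ satisfies
\begin{equation}\label{eq:cocycle}
\begin{gathered}
F(s,t)=F(t,s),\qquad F(us,ut)=uF(s,t),\\
F(s,t)+F(s+t,u)=F(t,u)+F(s,t+u),
\end{gathered}
\end{equation}
then $F(s,t)=(s+t)\ell(s+t)-s\ell(s)-t\ell(t)$ for some logarithm $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:borrow}]
Let $\rho=H(\bp)/H(\bq)$. A logarithm can take arbitrary values at
$\tau_1,\dots,\tau_d$, and $\ell=\log$ identifies the factor of
proportionality. So tangency is equivalent to
\begin{equation}\label{eq:dehn}
H_\ell(\bp)=\rho\,H_\ell(\bq)\quad\text{for every logarithm }\ell.
\end{equation}

Given a complete converter, label each transition with the probability of
everything it writes divided by the probability of the symbol it reads. As in
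\eqref{eq:basic}, the product $\Lambda_n$ of the labels is at least 1. Let
$\alpha>0$ be the rate at which tape 0 is read. Apply the law of large numbers
to each tape. The borrowed dice cancel, and for each logarithm $\ell$ we get
\[
\ell(\Lambda_n)/n\to\alpha\,\bigl(H_\ell(\bp)-\rho H_\ell(\bq)\bigr)
\]
almost surely. For $\ell=\log$ the limit is zero. By Lemma~\ref{lemma:cycle},
$\Lambda_n$ then takes finitely many values along almost every run. So the
limit is zero for every $\ell$, which is \eqref{eq:dehn}.

Conversely, assume \eqref{eq:dehn}. Consider the real vector space with a basis
element $[\pi]$ for every die $\pi$. To a binarization tree $T$ for $\pi$,
associate the vector $[T]=[\pi]-\sum_vw_v[\pi_v]$. Let $\phi$ be a linear
functional that vanishes on every $[T]$, and put
\[
F(s,t)=(s+t)\,\phi\Bigl[\Bigl\langle\frac s{s+t},\frac t{s+t}\Bigr\rangle\Bigr].
\]
The trees with two and three leaves show that $F$ satisfies
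\eqref{eq:cocycle}. Sum the resulting formula for $F$ over the nodes of any
tree for $\pi$. The sum telescopes to $\phi[\pi]=H_\ell(\pi)$. By
\eqref{eq:dehn}, every such $\phi$ vanishes on $[\bp]-\rho[\bq]$. Hence
\begin{equation}\label{eq:combination}
[\bp]-\rho[\bq]=\sum_\nu t_\nu[T_\nu]
\end{equation}
for finitely many trees $T_\nu$ and nonzero reals $t_\nu$.

Borrow $\bp$, $\bq$, and all the dice and coins of these trees. Consider the
following moves:
\begin{itemize}
\item with weight 1, copy a symbol from input tape 0 to the borrowed output
tape for $\bp$;
\item with weight $\rho$, copy a symbol from the borrowed input tape for $\bq$
to output tape 0;
\item with weight $|t_\nu|$, run $T_\nu$ on the borrowed tapes, forward if
$t_\nu>0$ and backward if $t_\nu<0$.
\end{itemize}
Borrow one more die, whose faces are the moves, with probabilities proportional
to their weights. In each round, read this die, copy the result to its output
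tape, and make that move. By \eqref{eq:combination}, every borrowed die is read
and written at the same positive rate. The rates on the tapes numbered 0 are in
the ratio $\rho$.

Whenever a symbol is written, its tape is determined by the symbols written
before, and its conditional distribution given them is the die of that tape. So
the written symbols have the same law as symbols read adaptively from
independent i.i.d.\ tapes. Every tape is written infinitely often, and hence
the output tapes have the required law.
\end{proof}

\subsection{Conjugate Dice}
We return to finite-state converters without borrowed dice. Suppose that the
$p_i$ are algebraic, and let $K=\bQ(p_0,\dots,p_{m-1})$. Call an embedding
$\sigma\colon K\to\mathbb C$ {\em positive\/} if every $\sigma(p_i)$ is a
positive real. Then $\bp^\sigma=\dist{\sigma(p_0),\dots,\sigma(p_{m-1})}$ is a
die, and different positive embeddings give different dice. Write
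$D(\bp\|\bp')=\sum_ip_i\log(p_i/p'_i)$.

\begin{theorem}\label{thm:rate}
Let $\bp$ have algebraic probabilities. A finite-state converter from $\bp$ to
$\bq$ exists if and only if every $q_j$ lies in $K$ and $\sigma(q_j)>0$ for
every positive $\sigma$. In that case, the supremum of the rates of these
converters is
\begin{equation}\label{eq:rate}
\min\left\{\frac{H(\bp)}{H(\bq)},\;
\min_{\sigma}\frac{D(\bp\|\bp^\sigma)}{D(\bq\|\bq^\sigma)}\right\},
\end{equation}
where $\sigma$ ranges over the positive embeddings with $\bq^\sigma\ne\bq$, and
an empty minimum is $\infty$.
\end{theorem}

The upper bound is a standard change of measure, once we see that an automaton
cannot distinguish $\bp$ from its conjugates. For the construction, we must
correct an approximate conversion exactly with finitely many states. The
rejection method of Lemma~\ref{lemma:sampler}(b) gives no useful bound on the
cost of this correction. The next lemma, proved in
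Section~\ref{sec:positivity}, provides one.

\begin{lemma}[Coin Lemma]\label{lemma:coin}
Let $\bp$ be algebraic, let $L\ge1$ be an integer, and let $\beta\in K$.
Suppose that $2^{-L}\le\sigma(\beta)\le1-2^{-L}$ for every positive $\sigma$,
and $|\sigma(\beta)|\le2^L$ for every other embedding. Then the coin of bias
$\beta$ has a sampler of cost $O(L)$, where the constant depends only on $\bp$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take a finite-state converter and a string $y\in B^*$. The probability that the
output begins with $y$ is a hitting probability of a finite Markov chain. The
graph of this chain is the same for all source dice with $m$ faces. By Cramer's
rule, the probability is a rational function of the source with rational
coefficients, defined and positive at every such die. Its value at $\bp$ is
$q(y)$. Hence $q(y)\in K$, and for positive $\sigma$ its value at $\bp^\sigma$
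is $\sigma(q(y))>0$. This proves that the stated conditions are necessary. It
also shows that the same automaton converts $\bp^\sigma$ to $\bq^\sigma$.

Let $Y$ be the first $n$ outputs, and let $X$ be the shortest prefix of the
input that produces them. Under the source $\bp$, the variable
\[
Z_n=\frac{p^\sigma(X)}{p(X)}\cdot\frac{q(Y)}{q^\sigma(Y)}
\]
has the same mean as $q(Y)/q^\sigma(Y)$ has under the source $\bp^\sigma$,
namely 1. By Markov's inequality and the Borel--Cantelli lemma, almost surely
$Z_n\le n^2$ for all large $n$. On the other hand,
\[
\tfrac1n\log Z_n\to D(\bq\|\bq^\sigma)-D(\bp\|\bp^\sigma)/\rho_{\mathcal C}.
\]
Together with \eqref{eq:loss}, this bounds every $\rho_{\mathcal C}$ by
\eqref{eq:rate}.

Now assume the conditions on $\bq$, and let $\rho>0$ be less than
\eqref{eq:rate}. We construct a sampler for a block of $n$ rolls of $\bq$. Put
$N=\lceil n/\rho\rceil$. There is $\delta>0$, independent of $n$, such that
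\[
NH(\bp)-nH(\bq)\ge\delta n,\qquad
ND(\bp\|\bp^\sigma)-nD(\bq\|\bq^\sigma)\ge\delta n
\]
for every positive $\sigma$ other than the identity. Call $x\in A^N$
{\em typical\/} if, for every positive $\sigma$, $\log p^\sigma(x)$ is within
$\delta n/8$ of its mean under $\bp$. Define typical $y\in B^n$ in the same
way, using $\bq$.

Let $\eta=n^{-3}$ and let $n$ be large. By Hoeffding's inequality, both typical
sets have probability at least $1-\eta$. For typical $x$ and $y$ and every
positive $\sigma$,
\begin{equation}\label{eq:typical}
\frac{p^\sigma(x)}{q^\sigma(y)}\le\frac{p(x)}{q(y)}\le\eta.
\end{equation}

Go through the typical $y$ in order. Assign unused typical strings $x$ to $y$
until their total probability $u_y$ reaches $(1-2\eta)q(y)$ or none are left.
Put $u_y=0$ if nothing is assigned to $y$. Then $u_y\le(1-\eta)q(y)$. By
\eqref{eq:typical}, the remainders $e_y=q(y)-u_y\in K$ satisfy
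\begin{equation}\label{eq:remainder}
\eta\,q^\sigma(y)\le\sigma(e_y)\le q^\sigma(y)
\end{equation}
for all $y\in B^n$ and all positive $\sigma$. Either every typical $x$ is used
or every typical $y$ is filled. So the probability of an unassigned input,
which equals $\sum_ye_y$, is at most $3\eta$.

The sampler reads $x\in A^N$. If $x$ is assigned to $y$, it returns $y$.
Otherwise it draws $y$ with probability proportional to $e_y$. Thus $y$ is
returned with probability exactly $q(y)$.

For the second step, run backward a binarization tree of depth $O(n)$ with leaf
set $B^n$. Each of its coins has a bias $\alpha'/\alpha$, where $\alpha'$,
$\alpha-\alpha'$, and $\alpha$ are nonempty sums of remainders. By
\eqref{eq:remainder}, every positive embedding sends these three numbers into
$[2^{-O(n)},1]$. Under any embedding, their absolute values are at most
\[
\Bigl(\sum_j|\sigma(q_j)|\Bigr)^n+\Bigl(\sum_i|\sigma(p_i)|\Bigr)^N=2^{O(n)}.
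\]
Choose a positive integer $\Delta$ such that all $\Delta p_i$ and $\Delta q_j$
are algebraic integers. Then $\Delta^{N+n}\alpha$ is a nonzero algebraic
integer, so its norm has absolute value at least 1. It follows that
$|\sigma(\alpha)|\ge2^{-O(n)}$ for every embedding. Hence
Lemma~\ref{lemma:coin} applies to every coin of the tree with $L=O(n)$.

The second step therefore costs $O(n^2)$, and the whole sampler costs
$N+O(\eta n^2)=N+o(1)$. Repeating it forever gives a finite-state converter of
rate $n/(N+o(1))$, which tends to $\rho$.
\end{proof}

\section{Examples}
\subsection{Fair Bits}
Suppose that there is a conversion forest from the fair coin to $\bq$. Fix $j$,
and send each $r'$ to the tree that contains the label $(j,r')$. This map has a
cycle. Multiplying \eqref{eq:forest} along it shows that a positive power of
$q_j$ is a power of $\frac12$. By Theorem~\ref{thm:rate}, $q_j$ is rational, so
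it is itself a power of $\frac12$. Conversely, a dyadic die has a forest with
one tree. By the symmetry in Theorem~\ref{thm:main}, a finite automaton
extracts fair bits from a known die at the full entropy rate if and only if the
die is dyadic.

\subsection{Powers of One Number}
If all the probabilities are powers of one number $\tau$, both surfaces are the
point $\tau$, and a conversion forest always exists. For example, let
$\tau\approx0.755$ be the real root of $\tau^2+\tau^3=1$. Since
\[
1-z-z^5=(1-z^2-z^3)(1-z+z^2),
\]
both $\bp=\dist{\tau^2,\tau^3}$ and $\bq=\dist{\tau,\tau^5}$ are coins. This
pair is known from the geometry of Cantor sets~\cite{RRW}. Equation
\eqref{eq:identity} holds with $g=1+z$ and $f=1+z^3$. The forest has two trees
$r$ and $s$, with $c_s=\tau c_r$:
\[
\begin{tabular}{c|c|c|c|c}
\hline
tree & leaf & weight & output & next tree\\
\hline
$r$ & 0 & $\tau^2$ & 0 & $s$\\
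$r$ & 10 & $\tau^5$ & 1 & $r$\\
$r$ & 11 & $\tau^6$ & 1 & $s$\\
$s$ & root & $\tau$ & 0 & $r$\\
\hline
\end{tabular}
\]

\subsection{Tangent Surfaces}
Let $\bp$ be the fair coin and let
$\bq=\dist{\frac38,\frac13,\frac14,\frac1{24}}$, whose entropy is exactly
$\frac74$ bits. With $\tau=(\frac12,\frac13)$,
\[
P=2z_1,\qquad Q=z_1^3z_2^{-1}+z_2+z_1^2+z_1^3z_2.
\]
On the line $S(\bp)$ we have $Q=\frac1{8z_2}+\frac{9z_2}8+\frac14$, which has
its strict minimum 1 at $z_2=\frac13$. So the surfaces are tangent but
distinct. Every finite-state converter spends more than $\frac74$ fair bits per
roll of $\bq$. With borrowed dice, binarization trees spend exactly $\frac74$.

\subsection{A Conjugate Obstruction}
Let $p_0=\frac12+\frac{\sqrt2}{100}$ and $q_0=\frac12+\frac{\sqrt2}4$ be the
biases of two coins. The embedding $\sqrt2\mapsto-\sqrt2$ is positive and
exchanges the faces of each coin. By Theorem~\ref{thm:rate}, the infimum of the
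number of tosses per output over all finite-state converters is
\[
\frac{D(\bq\|\bq^\sigma)}{D(\bp\|\bp^\sigma)}
=\frac{25\,\log(3+2\sqrt2)}{\log\bigl((50+\sqrt2)/(50-\sqrt2)\bigr)}
\approx778.8,
\]
whereas $H(\bq)/H(\bp)\approx0.601$.

The same thing happens for every algebraic source with a positive embedding
$\sigma$ other than the identity. Since $K$ is dense in $K\otimes_{\bQ}\bR$, we
can choose a bias $q_0\in K$ with $\sigma(q_0)$ positive and near 0, and with
all its other conjugates near $\frac12$. This makes \eqref{eq:rate} arbitrarily
small, while $H(\bq)$ stays near one bit. Thus finite automata approach the
entropy bound for all the targets they can reach from an algebraic die if and
only if no other conjugate of it is a die.

\section{The Surface Lemma}\label{sec:surface}
Extend the exponents additively to strings, so that $p(x)=\tau^{a(x)}$ and
$q(y)=\tau^{b(y)}$. Fix $z\in\bR_{>0}^d$. We must show that the series
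\begin{equation}\label{eq:series}
\sum_{x\in A^*}z^{a(x)}=\sum_{n\ge0}P(z)^n,\qquad
\sum_{y\in B^*}z^{b(y)}=\sum_{n\ge0}Q(z)^n
\end{equation}
converge or diverge together. Suppose that $p(x)/q(y)$ takes finitely many
values on some set of pairs $(x,y)$. Then so does $a(x)-b(y)$, by the
independence of $\tau_1,\dots,\tau_d$. Hence $z^{a(x)}$ and $z^{b(y)}$ are
{\em comparable\/} on that set, that is, their ratio lies between two positive
constants.

\begin{proof}[Proof of Surface Lemma under (i)]
Fix an input $x_0$ that leads to a state $s$ in a closed irreducible class
$\mathcal C$, and let $y_0=\Psi(x_0)$. By \eqref{eq:basic}, \eqref{eq:loss},
and Lemma~\ref{lemma:cycle}, the ratio $p(x)/q(y)$ takes finitely many values
over the paths in $\mathcal C$ that read $x$ and write $y$.

For a string $y$, let $U(y)$ be the set of inputs on which the automaton,
started at $s$, writes exactly $y$. Its prefix-minimal elements satisfy
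$\sum p(x_0x)\le q(y_0y)$, and each has $p(x)$ comparable to $q(y)$. So their
number is bounded independently of $y$. Any other element extends a minimal one
by a string whose probability is bounded below, and whose length is therefore
bounded. Thus $|U(y)|$ is bounded. The sets $U(y)$ cover $A^*$, so the first
series in \eqref{eq:series} is at most a constant times the second.

Conversely, every nonempty string $y$ almost surely occurs infinitely often in
the output. So it occurs in the output of a path in $\mathcal C$. A shortest
such path reads some $x$ and writes $y'yy''$, where $|y'|$ and $|y''|$ are
bounded. Then $z^{a(x)}$ is comparable to $z^{b(y)}$. Moreover, $y$ is
determined by $x$, the first state of the path, $|y'|$, and $|y''|$. So the
second series is at most a constant times the first.
\end{proof}

With unlimited memory there are no cycles to use. We replace them by the
theorem on unit equations~\cite{ESS}: for a finitely generated subgroup
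$\Gamma$ of $\mathbb C^\times$ and a fixed $n$, the equation
$\gamma_1+\dots+\gamma_n=1$ has only finitely many solutions in $\Gamma^n$ in
which no nonempty subsum vanishes.

\begin{proof}[Proof of Surface Lemma under (ii)]
Let $M(y)$ be the set of pairs $(r,x)$ such that $\Psi_r(x)$ begins with $y$
and no proper prefix of $x$ has this property. Then
\begin{equation}\label{eq:unit}
\sum_{(r,x)\in M(y)}\frac{c_r\,p(x)}{q(y)}=1.
\end{equation}
Let $(r,x)\in M(y)$. If $x=x'i$, then $\Psi_r(x')$ is a proper prefix of $y$,
so bounded loss gives $p(x)\ge p_i\,q(y)/C$. If $x$ is empty, then
$p(x)\ge q(y)$. Hence the terms of \eqref{eq:unit} are bounded below, and
$|M(y)|$ is bounded. The terms are positive and lie in the group generated by
the $c_r$, $p_i$, and $q_j$. By the theorem on unit equations, they take
finitely many values as $y$ varies. Thus $z^{a(x)}$ and $z^{b(y)}$ are
comparable for $(r,x)\in M(y)$.

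Every $M(y)$ is nonempty. A pair $(r,x)$ belongs to $M(y)$ for boundedly many
$y$, since these are prefixes of one string and have comparable probabilities.
So the second series in \eqref{eq:series} is at most a constant times the
first.

Conversely, fix $r$. Any $x$ has a prefix $x^*$ with $(r,x^*)\in M(y)$, where
$y=\Psi_r(x)$. Since $p(x)\ge q(y)/C\ge c_r\,p(x^*)/C$, the string $x$ extends
$x^*$ by boundedly many symbols. As $|M(y)|$ is bounded, the first series is at
most a constant times the second.
\end{proof}

\section{The Positivity Lemma and the Coin Lemma}\label{sec:positivity}
Both proofs start from P\'olya's theorem~\cite{Polya}: if a homogeneous real
polynomial is positive on the simplex $\{y\ge0,\ \sum y_i=1\}$, then its
product with a large power of $\sum y_i$ has nonnegative coefficients. We use
it in the following well-known form.

\begin{lemma}\label{lemma:polya}
Let $J$ be an ideal of $\bQ[y_1,\dots,y_n]$ that contains $\sum y_i-1$. If a
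rational polynomial $F$ is positive at every nonnegative real zero of $J$, then
$F$ is congruent modulo $J$ to a homogeneous polynomial of positive degree with
nonnegative rational coefficients.
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_s$ generate $J$. By compactness, $F+M\sum g_\nu^2$ is positive
on the simplex for a large integer $M$. Make it homogeneous by multiplying its
terms by powers of $\sum y_i$, and apply P\'olya's theorem.
\end{proof}

For a nonzero Laurent polynomial $F=\sum F_ez^e$ and $\omega\in\bR^d$, the
{\em initial form\/} $\ini F$ is the sum of the terms for which $\omega\cdot e$
is least. Initial forms are multiplicative, and $\omega=0$ gives $F$ itself.
The next lemma is due to Handelman~\cite{Handelman}. We include a proof of the
form that we need.

\begin{lemma}\label{lemma:handelman}
Let $F$ be a Laurent polynomial with integer coefficients, all of whose initial
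forms are positive on $\bR_{>0}^d$. Then there is a nonzero $W$ such that $W$
and $WF$ have nonnegative integer coefficients.
\end{lemma}
\begin{proof}
Let $E$ be the set of exponents of $F$, and put $V=\sum_{e\in E}z^e$. Let $J$
be the kernel of the map $\bQ[y_e:e\in E]\to\bQ(z)$ given by
$y_e\mapsto z^e/V$. It contains $\sum y_e-1$. It also contains the binomial
$\prod y_e^{n_e}-\prod y_e^{n'_e}$ whenever $\sum n_e=\sum n'_e$ and
$\sum n_ee=\sum n'_ee$.

Let $y$ be a nonnegative zero of $J$, with support $E'$. Let $\Phi$ be the
smallest face of the convex hull of $E$ that contains $E'$. The barycenter of
$E'$ lies in the relative interior of $\Phi$. So it is a convex combination of
all the points of $E\cap\Phi$ with positive rational coefficients. The
corresponding binomial shows that $E'=E\cap\Phi$.

The binomials also show that $\log y_e$ respects every affine relation among
the points of $E'$. Hence $y_e=\kappa\zeta^e$ on $E'$, for some $\kappa>0$ and
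$\zeta\in\bR_{>0}^d$. If $\omega$ is minimized exactly on $\Phi$, then
$\sum F_ey_e=\kappa\,(\ini F)(\zeta)>0$.

Apply Lemma~\ref{lemma:polya} to $\sum F_ey_e$ and substitute $y_e=z^e/V$. We
find that $V^nF$ has nonnegative coefficients for some $n\ge0$. Take $W=V^n$.
\end{proof}

\begin{proof}[Proof of Positivity Lemma]
Let $1-P=hF$ and $1-Q=hG$, where $h(\tau)=0$. Let $\partial$ denote
differentiation along the curves $t\mapsto z\tau^t$. Then
$\partial z^{a_i}=z^{a_i}\ln p_i$ is negative on the orthant, and so is
$\partial z^{b_j}$.

We first show that $F$ and $G$ may be taken positive on the orthant. At a point
of $S(\bp)$, at least one of $h$ and $F$ vanishes. They do not both vanish,
because $\partial(hF)>0$. So their zero sets divide $S(\bp)$ into two disjoint
closed parts. Since $S(\bp)$ is connected and $h(\tau)=0$, the polynomial $F$
has no zero on $S(\bp)$. It has none elsewhere in the orthant, where $hF\ne0$.
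Thus $F$ has constant sign, and so does $G$. At $\tau$, both $F\,\partial h$
and $G\,\partial h$ are positive, so the two signs agree. Replacing $h$ by $-h$
if necessary, we have $F,G>0$.

Next consider an initial form. The value $(\ini F)(z)$ is the limit, as
$\epsilon\downarrow0$, of a suitable power of $\epsilon$ times
$F(z_1\epsilon^{\omega_1},\dots,z_d\epsilon^{\omega_d})$. So $\ini F\ge0$ on
the orthant. Suppose that it vanishes at a point $\zeta$ there. Then $\zeta$ is
a minimum, and $\partial\,\ini F$ vanishes at $\zeta$ too. Therefore
\[
\ini(1-P)=\ini h\cdot\ini F
\]
vanishes at $\zeta$ together with its derivative $\partial$. But $\ini(1-P)$ is
$1$, $-P'$, or $1-P'$, where $P'$ is a nonempty sum of monomials of $P$. The
first has no zero, and the other two have positive derivative. This is a
contradiction. Hence all initial forms of $F$ are positive, and the same holds
for $G$.

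Let $W$ be the product of the two multipliers that
Lemma~\ref{lemma:handelman} gives for $F$ and $G$. Then $f=WG$ and $g=WF$ are
nonzero and have nonnegative integer coefficients. Finally,
$(1-P)f=hFWG=(1-Q)g$, which is \eqref{eq:identity}.
\end{proof}

For the coin lemma, we first approximate $\beta$ at all the positive embeddings
at once. The error may be huge at the other embeddings. We absorb it by a power
of a fixed coin whose other conjugates are larger still.

\begin{proof}[Proof of Coin Lemma]
Call an element of $K$ {\em admissible\/} if every positive embedding sends it
into $(0,1)$. Let $J$ be the ideal of rational polynomials that vanish at
$\bp$. Its quotient ring is $K$, so its nonnegative real zeros are exactly the
dice $\bp^\sigma$ with $\sigma$ positive. Apply Lemma~\ref{lemma:polya} to an
admissible bias and to its complement. By Lemma~\ref{lemma:sampler}(b), every
admissible bias has a sampler.

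We fix three things that depend only on $\bp$.
\begin{itemize}
\item Given $x\in A^N$, {\em guess\/} a positive embedding $\hat\sigma(x)$
whose die is nearest to the empirical distribution of $x$. By Hoeffding's
inequality, there is $\theta\in(0,1)$ such that, for all large $N$ and all
positive $\sigma$, the guess differs from $\sigma$ with
$\bp^\sigma$-probability at most $\theta^N$.
\item Let $C\ge1$ be the maximum of $\sum_i|\sigma(p_i)|$ over all embeddings.
Since $K$ is dense in $K\otimes_{\bQ}\bR$, there is $\xi\in K$ with
$\sqrt\theta<\sigma(\xi)<1$ for the positive $\sigma$ and $|\sigma(\xi)|>2C$
for all the others.
\item Let $\kappa_1,\dots,\kappa_s$ be a basis of $K$ over $\bQ$, scaled so
that all their conjugates have absolute value less than $\frac12$.
\end{itemize}
The biases $\xi$ and $\frac12\pm\kappa_\nu$ are admissible. Fix samplers for
them.

Put $\epsilon=2^{-L}$ and $\beta^*=(\beta-\epsilon/2)/(1-\epsilon)$. Then
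$\sigma(\beta^*)\in[0,1]$ for positive $\sigma$, and
$|\sigma(\beta^*)|\le2^{L+2}$ otherwise. For each positive $\sigma$, choose a
rational $b_\sigma\in[0,1]$ within $\theta^N$ of $\sigma(\beta^*)$. Reading
$x\in A^N$ and then tossing the rational coin $b_{\hat\sigma(x)}$ gives a coin
of bias
\[
\mu=\sum_{x\in A^N}p(x)\,b_{\hat\sigma(x)}\in K
\]
at cost $N+O(1)$. We have $|\sigma(\mu-\beta^*)|\le2\theta^N$ for positive
$\sigma$, and $|\sigma(\mu)|\le C^N$ for every $\sigma$.

Define $\gamma=(1-\epsilon)(\beta^*-\mu)/(\epsilon\,\xi^N)$, so that
\begin{equation}\label{eq:mixture}
\beta=(1-\epsilon)\,\mu
+\epsilon\Bigl(\xi^N\bigl(\tfrac12+\gamma\bigr)+(1-\xi^N)\tfrac12\Bigr).
\end{equation}
By the choice of $\xi$,
\[
|\sigma(\gamma)|\le
\begin{cases}
2^{L+1}\theta^{N/2},&\text{if $\sigma$ is positive,}\\
2^{2L+3-N},&\text{otherwise.}
\end{cases}
\]
Write $\gamma=\sum t_\nu\kappa_\nu$ with rational $t_\nu$. All norms on
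$K\otimes_{\bQ}\bR$ are equivalent, so we can choose $N=O(L)$ for which
$\sum|t_\nu|\le1$. The coin $\frac12+\gamma$ is then obtained by tossing
$\frac12+\mathrm{sgn}(t_\nu)\kappa_\nu$ with probability $|t_\nu|$, and a fair
coin with the remaining probability. By Lemma~\ref{lemma:sampler}(a), this
costs $O(1)$.

Now \eqref{eq:mixture} describes a sampler for $\beta$. With probability
$1-\epsilon$, toss $\mu$. Otherwise toss $\xi$ a total of $N$ times. If all
these tosses succeed, toss $\frac12+\gamma$, and if not, toss a fair coin. The
sampler has finitely many states, and its cost is $O(N)=O(L)$.
\end{proof}

\section{Remarks}\label{sec:remarks}
\subsection{Unknown Distributions}
The forest built from \eqref{eq:identity} preserves monomials, not only their
values at $\tau$. Also, the sampler for its first tree uses only the
polynomials of the Markov chain tree theorem. So for every $z\in S(\bp)$, the
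same automaton is a complete converter from the die $\dist{z^{a_i}}$ to the die
$\dist{z^{b_j}}$. This is why \eqref{eq:example} works for every bias.

\subsection{Symbolic Dynamics and Cantor Sets}
Parry and Tuncel~\cite{PT} study finite-to-one codes between Markov chains that
write one symbol for each symbol read. Our passage from \eqref{eq:identity} to
a forest follows their construction of codes from positive polynomial
identities, and the surface is a variable-length counterpart of their beta
function. Faces of polytopes enter that theory in~\cite{MT}. In that setting,
two dice are equivalent only if they have the same probabilities. All the other
pairs in Theorem~\ref{thm:main} come from allowing variable lengths.

Necessary conditions of a similar kind are known for the bi-Lipschitz
equivalence of self-similar Cantor sets~\cite{FM,RRW,RZ}. In particular, Rao
and Zhang compare the numbers of strings of given weight, as the surface lemma
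does. Our converters need not be injective, so Theorem~\ref{thm:main} does not
settle that problem.

\subsection{Binarization Trees and Hilbert's Third Problem}
The numbers $H_\ell(\bp)$ together carry the same information as
$\sum_ip_i\otimes p_i\in\bR\otimes_{\bZ}\bR_{>0}$.
Cathelineau~\cite{Cathelineau} studied this quantity as an analogue of the Dehn
invariant of a polyhedron. The equations \eqref{eq:cocycle} come from Jessen's
proof of the Dehn--Sydler theorem~\cite{Jessen}. The algebra behind
\eqref{eq:combination} is therefore classical. Theorem~\ref{thm:borrow} adds
that every complete finite automaton conserves the invariant. Consequently,
once dice may be borrowed, binarization trees perform every complete conversion
that any finite automaton can.

\subsection{Single Outputs}
Mossel and Peres~\cite{MP} used P\'olya's theorem to describe the coins that a
finite automaton can simulate from a coin of unknown bias. The existence
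criterion in Theorem~\ref{thm:rate} adapts their argument to a number field.
The new part of that theorem is the rate \eqref{eq:rate}, together with the
coin lemma that allows finite automata to approach it.

\subsection{Open Questions}
For rational dice, condition (iv) of Theorem~\ref{thm:main} is decided by
factoring the probabilities and computing one polynomial greatest common
divisor. We have given no bound on the size of the smallest forest. We have
also not determined the supremum of the rates for a general source with
transcendental probabilities, or treated Markov sources.

\end{document}
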